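# STEEPEST DESCENT GENERICALLY AVOIDS SADDLE POINTS WITH EXACT LINE SEARCH, BUT NOT WITH THE 4D SEARCH FOR LINEAR RESPONSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that steepest descent with exact line search generically avoids saddle points. For every real analytic function on $\mathbb R^N$ and almost every linear perturbation of it, all bounded runs from almost every starting point converge to local minimizers. If the function is not perturbed, its Morse–Bott saddles are avoided from almost every starting point for almost every positive definite preconditioner. For the Thouless functional of a positive definite linear response eigenvalue problem, the line search finds the smallest positive eigenvalue from almost every start for every such preconditioner. In contrast, single-vector steepest descent with the four-dimensional subspace search can converge to a larger eigenvalue from an open set of starts. This occurs without preconditioning and with nearly exact preconditioners, and it persists under perturbation of the data.

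**Key words.** steepest descent, exact line search, saddle point, minimization principle, linear response

**AMS subject classifications.** 65K05, 90C26, 65F15

## 1. Introduction.

Let $K$ and $M$ be $n\times n$ symmetric positive definite matrices, $n\ge2$. The linear response (LR) eigenvalue problem

$$Hz\equiv\begin{bmatrix}0&K\\ M&0\end{bmatrix}\begin{bmatrix}y\\ x\end{bmatrix}=\lambda\begin{bmatrix}y\\ x\end{bmatrix}\tag{1.1}$$

has eigenvalues $\pm\lambda_j$ with $0<\lambda_1\le\cdots\le\lambda_n$. The principle of Thouless [17], in the form given by Tsiper [18], says that

$$\lambda_1=\min_{x^{\mathrm T}y>0}\rho(x,y),\qquad \rho(x,y)=\frac{x^{\mathrm T}Kx+y^{\mathrm T}My}{2x^{\mathrm T}y}.\tag{1.2}$$

Given directions $p$ and $q$, the solvers in [10, 12] decrease $\rho$ by the line search

$$\min_t\rho(x+tp,\,y+tq).\tag{1.3}$$

Bai and Li extended (1.2) to sums of eigenvalues in [3]. In [4, section 4.2] they replaced (1.3) by the *4D search*

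$$\min\{\rho(u,v):\ u\in\operatorname{span}\{x,p\},\ v\in\operatorname{span}\{y,q\},\ u^{\mathrm T}v>0\},\tag{1.4}$$

which is at least as good in any single step. Every eigenvector with $\lambda_j>\lambda_1$ is a saddle point of $\rho$, and a small residual does not distinguish it from a minimizer. Both searches therefore rely on the expectation that descent from a random start does not end at a saddle.

For preconditioned eigensolvers, the standard guarantees require an initial Rayleigh quotient below the second eigenvalue [7] or a sufficiently small initial angle [2]. For the line search, the underlying question concerns general objective functions: does the method of Cauchy [5], steepest descent with exact line search, avoid saddle points?

Lee, Simchowitz, Jordan, and Recht [9] proved that gradient descent with a small constant step avoids strict saddles from almost every start, and they left greedily chosen steps open. Their theorem has been extended to other first-order methods [8], to vanishing steps [13], and to larger constant steps [15]. The closest result is that of Muşat and Boumal [11], who treat a modified Armijo backtracking rule with a generic initial step. We know of no such theorem for exact line search. Its step sizes generally do not converge, and its iteration map is generally not differentiable at a saddle. The center-stable manifold theorem therefore cannot be applied there.

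In this paper we prove the following statements, all in exact arithmetic.

1. Let $f$ be real analytic on $\mathbb R^N$, and fix any positive definite preconditioner. For almost every $a$ and almost every start, all bounded runs of Cauchy's method on $f(z)+a^{\mathrm T}z$ converge to local minimizers (Theorem 3.2).
2. For $f$ itself, almost every preconditioner, and almost every start, no run converges to a strict saddle of Morse–Bott type (Theorem 3.3).
3. For (1.2), every positive definite preconditioner, and almost every start, steepest descent with the line search converges to $\lambda_1$ (Theorem 4.1).
4. With the 4D search, statement 3 is false on an open set of problems for each $n\ge4$ (Theorem 4.3).

The first three rest on a result for $C^3$ functions: runs of finite length with bounded step sizes can approach a strict saddle only by entering a fixed countable union of Lipschitz graphs (Theorem 3.1). Its proof combines the zigzag analysis that Akaike [1] and Forsythe [6] gave for convex quadratics with the classical invariant cone argument [16], and it treats superlinearly convergent runs separately. As in [9, 11], we then pull null sets back to the starting point. We make no claim about the conjugate gradient or block algorithms in [4].

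Section 2 derives the asymptotics of exact line search, and section 3 proves the general theorems. Section 4 applies them to (1.1) and analyzes the 4D search. Examples are in section 5 and open questions in section 6. The appendix treats generic preconditioners.

*Notation.* Norms are Euclidean, and $N\ge2$. A *null set* has Lebesgue measure zero. A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue. It is of *Morse–Bott type* if the nearby critical points form a manifold whose tangent spaces are the kernels of the Hessian. This includes the case of a nonsingular Hessian. A *Lipschitz graph* is the graph of a Lipschitz map from a subset of a proper subspace into its orthogonal complement; it is a null set.

## 2. Steepest descent with exact line search.

Let $f$ be a $C^3$ function on an open set $\Omega\subseteq\mathbb R^N$, and let $P$ be symmetric positive definite.

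ALGORITHM 2.1. *Given $z_0\in\Omega$, repeat for $i=0,1,\ldots$ while $g_i=\nabla f(z_i)\ne0$.*

1. *Choose $\alpha_i>0$ such that $\varphi_i(t)=f(z_i-tPg_i)$ is defined on $[0,\alpha_i]$, attains its minimum over this interval at $\alpha_i$, and has $\varphi_i'(\alpha_i)=0$.*
2. *Set $z_{i+1}=z_i-\alpha_iPg_i$.*

On $\Omega=\mathbb R^N$ this allows both the first local minimizer and a global minimizer on the ray. The choice may be made arbitrarily at each step. A *run* is either infinite or ends at a critical point, which we then call its limit. The substitution $z=P^{1/2}\hat z$ reduces the algorithm to $P=I$, which we assume until stated otherwise.

Consider an infinite run in a convex set on which $\|\nabla^2f\|\le L$. Put

$$r_i=\|g_i\|,\quad v_i=\frac{g_i}{r_i},\quad \mu_i=\frac1{\alpha_i},\quad b_i=\frac{\mu_ir_{i+1}}{r_i},\quad S_i=\int_0^1\nabla^2f\big(z_i+\tau(z_{i+1}-z_i)\big)\,d\tau .$$

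Since $g_{i+1}=(I-\alpha_iS_i)g_i$ and $g_{i+1}^{\mathrm T}g_i=0$, we have

$$S_iv_i=\mu_iv_i-b_iv_{i+1},\qquad \mu_i=v_i^{\mathrm T}S_iv_i.\tag{2.1}$$

In particular $\mu_i,b_i\le L$. Hence $\alpha_i\ge1/L$ and

$$f(z_i)-f(z_{i+1})\ge\varphi_i(0)-\varphi_i(1/L)\ge r_i^2/(2L).\tag{2.2}$$

The limit of a run that converges in $\Omega$ is therefore a critical point. Comparing $v_{i+1}^{\mathrm T}S_iv_i$ with $v_i^{\mathrm T}S_{i+1}v_{i+1}$ gives

$$|b_{i+1}\,v_i^{\mathrm T}v_{i+2}-b_i|\le\|S_{i+1}-S_i\|.\tag{2.3}$$

Call an infinite run *tame* if $\sum_i\|z_{i+1}-z_i\|<\infty$, its limit lies in $\Omega$, and $\sup_i\alpha_i<\infty$.

LEMMA 2.1. *An infinite run that converges to a strict saddle $z_*$ of Morse–Bott type is tame.*

*Proof.* Taylor expansion about a nearest critical point gives a constant $C$ such that

$$f(z)-f(z_*)\le C\|\nabla f(z)\|^2\tag{2.4}$$

near $z_*$. Uniformly on $[0,\alpha_i]$ we have $\varphi_i''=r_i^2(\mu_i+o(1))$. If $\alpha_i\ge2C$, then

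$$0\le\varphi_i(2C)-f(z_*)\le r_i^2\big[-C+2C^2(\mu_i+o(1))\big].\tag{2.5}$$

Thus $\alpha_i\le3C$ for large $i$. By (2.2) and (2.4), both $f(z_i)-f(z_*)$ and $r_i$ tend to zero at least geometrically. ∎

For a quadratic, (2.3) says that $b_i$ is nondecreasing. This observation is the basis of [1, 6], and it survives summable perturbations.

LEMMA 2.2. *A tame run satisfies one of the following.*

1. *$r_{i+1}/r_i\to0$.*
2. *$b_i\to b$, $\mu_{2i}\to\mu$, and $\mu_{2i+1}\to\mu'$, where $b,\mu,\mu'>0$ and $c=b^2/(\mu\mu')\le1$.*

*Proof.* Let $S$ be the Hessian at the limit. The right-hand sides of (2.3) are summable, and $b_i$ is bounded, so $b_i$ has a limit $b$. If $b=0$, the first alternative holds because $\mu_i$ is bounded away from zero.

If $b>0$, then (2.3) gives $v_{i+2}-v_i\to0$, and hence $\mu_{i+2}-\mu_i\to0$. By (2.1), every limit point $(v,v',\mu,\mu')$ of $(v_{2i},v_{2i+1},\mu_{2i},\mu_{2i+1})$ has $v,v'$ orthonormal and

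$$Sv=\mu v-bv',\qquad Sv'=\mu'v'-bv.\tag{2.6}$$

So $\mu+\mu'$ and $\mu\mu'-b^2$ are the sum and product of two eigenvalues of $S$. This leaves finitely many possibilities for $(\mu,\mu')$. A bounded sequence with finitely many limit points and increments tending to zero converges. Finally, $r_{i+2}/r_i\to c$ and $r_i\to0$, so $c\le1$. ∎

We next compare two runs. Quantities of the second run carry a tilde, and $d_i=z_i-\tilde z_i$. Then

$$d_{i+1}=d_i-\tilde\alpha_i(g_i-\tilde g_i)-(\alpha_i-\tilde\alpha_i)g_i.\tag{2.7}$$

LEMMA 2.3. *Let both runs lie in a ball on which $L\ge1$ bounds the norm and the Lipschitz constant of $\nabla^2f$. If $\alpha_i,\tilde\alpha_i\le L$ and $L^3r_i\le1/2$, then, with $\Lambda=13L^4$,*

$$\|d_{i+1}\|\le\Lambda\|d_i\|,\qquad r_i|\alpha_i-\tilde\alpha_i|\le\Lambda\|d_i\|.$$

*Proof.* We have $r_i\|v_i-\tilde v_i\|\le2\|g_i-\tilde g_i\|\le2L\|d_i\|$ and $\|S_i-\tilde S_i\|\le L(\|d_i\|+\|d_{i+1}\|)$. By (2.1),

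$$r_i|\alpha_i-\tilde\alpha_i|\le L^2r_i|\mu_i-\tilde\mu_i|\le4L^4\|d_i\|+\tfrac12(\|d_i\|+\|d_{i+1}\|).$$

Inserting this into (2.7) gives the first bound, and the second follows. ∎

## 3. Avoidance of saddle points.

### 3.1. Tails of runs.

THEOREM 3.1. *For every $f\in C^3(\Omega)$ there is a countable union $\mathcal N$ of Lipschitz graphs such that every tame run converging to a strict saddle has a term in $\mathcal N$.*

*Proof.* After finitely many terms are discarded, such a run lies in a closed ball in $\Omega$ with rational center and radius. Some integer $L$ then has three properties: it bounds the norm and the Lipschitz constant of $\nabla^2f$ on the ball, it bounds all $\alpha_i$, and the Hessian at the limit has an eigenvalue at most $-1/L$. There are countably many choices of the ball and of $L$, so we fix both. We treat the alternatives in Lemma 2.2 separately.

**1. Superlinear runs.** In this part, $C$ and the implied constants depend only on $L$. Let $\theta\le\Lambda^{-2}$ be a small positive number. After discarding more terms, we may assume

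$$r_0\le\theta,\qquad r_{i+1}\le\theta r_i\quad(i\ge0).\tag{3.1}$$

Take two such runs with $0<\delta=\|d_0\|<\theta$. Let $S$ be the Hessian at the limit $z_*$ of the first run, and let $Su=-\kappa u$ with $\|u\|=1$ and $\kappa\ge1/L$. Since $\|z_i-z_*\|\le2Lr_i$,

$$u^{\mathrm T}g_{i+1}=(1+\kappa\alpha_i)u^{\mathrm T}g_i+O(r_i^2).$$

Hence $|u^{\mathrm T}g_i|\le|u^{\mathrm T}g_{i+1}|+Cr_i^2$, and summation gives $u^{\mathrm T}g_i=O(r_i^2)$.

Put $e_i=(r_i+\|d_i\|)\|d_i\|$, so that $g_i-\tilde g_i=Sd_i+O(e_i)$. By (2.7), Lemma 2.3, and (3.1),

$$u^{\mathrm T}d_{i+1}=(1+\kappa\tilde\alpha_i)u^{\mathrm T}d_i+O(e_i),\qquad \kappa|u^{\mathrm T}d_j|\le2\theta^{j+1}+O(e_j).$$

Choose $j\ge2$ with $\theta^j\le\delta<\theta^{j-1}$. Since $\|d_i\|\le\Lambda^i\delta$ and $\Lambda^{2j}\theta^{j-1}\le\Lambda^4\theta$,

$$|u^{\mathrm T}d_0|\le C\Big(\theta^{j+1}+\sum_{i=0}^j\big(\theta^{i+1}\Lambda^i\delta+\Lambda^{2i}\delta^2\big)\Big)\le C(3+2\Lambda^4)\,\theta\delta.$$

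Fix $\theta$ so that the right-hand side is at most $\delta/4$.

Divide the runs satisfying (3.1) into finitely many classes. In each class, require that the starting points be less than $\theta$ apart and that the vectors $u$ be within $1/4$ of one unit vector $u_0$. Then $|u_0^{\mathrm T}d_0|\le\|d_0\|/2$ for any two runs in a class, so its starting points form a Lipschitz graph over $u_0^\perp$.

**2. Zigzagging runs.** In the second alternative, call $(z_*,\mu,\mu',b)$ the *type* of the run. Fix a type. Let $\mathcal S_\eta$ consist of all infinite runs in the ball such that, for every $i$, we have $\alpha_i\le L$ and

$$\|z_i-z_*\|<\eta,\quad|\mu_{2i}-\mu|<\eta,\quad|\mu_{2i+1}-\mu'|<\eta,\quad|b_i-b|<\eta.$$

We show that, for some $\eta>0$, their starting points form a Lipschitz graph. This suffices. Indeed, countably many of the resulting $\eta$-neighborhoods cover the set of types, and a run whose type lies in one of them has a tail in the corresponding $\mathcal S_\eta$.

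We begin with linear algebra. Let $S=\nabla^2f(z_*)$ and $Q=(I-S/\mu')(I-S/\mu)$. For an orthonormal pair satisfying (2.6), define

$$R=\Big(I-\frac2\mu vv^{\mathrm T}S\Big)\Big(I-\frac S\mu\Big)=I-\frac S\mu-\frac{2b}{\mu^2}\,vv'^{\mathrm T}S.\tag{3.2}$$

Define $R'$ by exchanging $(v,\mu)$ and $(v',\mu')$. The plane $\mathcal P=\operatorname{span}\{v,v'\}$ and its orthogonal complement are invariant under these matrices. We have $R'R=Q$ on $\mathcal P^\perp$ and $Q=cI$ on $\mathcal P$. The determinant of $R'R$ on $\mathcal P$ is $(b/\mu)^2(b/\mu')^2=c^2$. Moreover,

$$R^{\mathrm T}Sv=-(b/\mu)Sv',\qquad R'^{\mathrm T}Sv'=-(b/\mu')Sv.$$

So $R'R$ has the eigenvalue $c$ on $\mathcal P$, and this eigenvalue is double.

Let $\Pi$ be the orthogonal projector onto the eigenspaces of $Q$ whose eigenvalues have modulus greater than 1, and let $\gamma>1$ be the least such modulus. We have $\Pi\ne0$ because $S$ has a negative eigenvalue. Since $c\le1$, both $G=Q$ and $G=R'R$ satisfy

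$$\|\Pi G^md\|\ge\gamma^m\|\Pi d\|,\qquad\|(I-\Pi)G^md\|\le C_0m\|(I-\Pi)d\|\tag{3.3}$$

for all $d$ and $m\ge1$, where $C_0$ depends only on the type. Fix $m$ with $\gamma^m\ge C_0m+3$.

Now take two runs in $\mathcal S_\eta$ and an even index $i$, and consider $i\le j<i+2m$. Below, $o(1)$ tends to zero with $\eta$, uniformly in the runs and in $i$. By (2.3), $v_{j+2}=v_j+o(1)$. By (2.1) and compactness, $(v_i,v_{i+1})$ is within $o(1)$ of an orthonormal pair satisfying (2.6). The ratios $r_j/r_i$ are bounded above and away from zero. Also $\|d_j\|\le\Lambda^{2m}\|d_i\|$ and

$$h_j:=g_j-\tilde g_j=Sd_j+o(1)\|d_j\|.$$

It remains to estimate the last term in (2.7). There are two cases.

If $\|d_i\|>\sqrt\eta\,r_i$, then $\alpha_j-\tilde\alpha_j=O(\eta)$ shows that this term is $o(1)\|d_i\|$.

If $\|d_i\|\le\sqrt\eta\,r_i$, then $\|d_j\|=o(1)r_j$. By (2.1),

$$\tilde g_j^{\mathrm T}(S_j-\mu_jI)\tilde g_j=2b_jr_j\,v_{j+1}^{\mathrm T}h_j+O(\|d_j\|^2).$$

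Divide by $\tilde r_j^2=r_j^2(1+o(1))$, and use $\tilde S_j-S_j=O(\|d_j\|)$ and $r_j=o(1)$. This gives

$$r_j(\tilde\mu_j-\mu_j)=2b\,v_{j+1}^{\mathrm T}Sd_j+o(1)\|d_j\|,$$

and therefore

$$(\alpha_j-\tilde\alpha_j)g_j=\frac{2b}{\mu_j^2}\,v_jv_{j+1}^{\mathrm T}Sd_j+o(1)\|d_j\|.$$

Composing $2m$ steps, we obtain

$$d_{i+2m}=G^md_i+o(1)\|d_i\|,$$

with $G=Q$ in the first case and $G=R'R$ in the second. Fix $\eta$ so that the error is at most $\|d_i\|/2$. If $\|(I-\Pi)d_i\|\le\|\Pi d_i\|$, then (3.3) shows that the same inequality holds for $d_{i+2m}$ and that $\|\Pi d_{i+2m}\|\ge2\|\Pi d_i\|$. The $d_i$ are bounded, so this inequality cannot hold for $d_0\ne0$. The starting points thus form a Lipschitz graph over $\ker\Pi$. ∎

### 3.2. Starting points.

To pass from tails to starting points, we must exclude steps that send a set of positive measure into a null set. Such steps can occur for $C^\infty$ functions; see Example 5.3.

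THEOREM 3.2. *Let $f$ be real analytic on $\mathbb R^N$, and let $P$ be symmetric positive definite. For almost every $a\in\mathbb R^N$, there is a null set such that every bounded run of Algorithm 2.1 for $f_a(z)=f(z)+a^{\mathrm T}z$ starting outside it converges to a strict local minimizer of $f_a$.*

*Proof.* We may take $P=I$. By Sard's theorem, for almost every $a$ all critical points of $f_a$ have nonsingular Hessians. For almost every $a$ they also have distinct values. To see this, note that such critical points lie on countably many smooth local branches $z(a)$, and the gradient of $a\mapsto f_a(z(a))$ is $z(a)$. The values at two distinct critical points therefore agree only on a hypersurface.

For these $a$, every bounded run converges, because by (2.2) its limit points are critical and have the same value. If the limit is not a strict local minimizer, it is a strict saddle. By Lemma 2.1 and Theorem 3.1, the run then enters a fixed null set, namely the union of $\mathcal N$ and the critical points. It remains to prove the following for almost every $a$: the points from which one step can reach a given null set form a null set.

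For $z\ne w$, define the analytic functions

$$\mu(z,w)=\frac{(z-w)^{\mathrm T}(\nabla f(z)-\nabla f(w))}{\|z-w\|^2},\qquad \mathfrak a(z,w)=\mu(z,w)(z-w)-\nabla f(z).$$

If a step of size $\alpha$ for $f_a$ leads from $z$ to $w$, then $\nabla f(z)+a=(z-w)/\alpha$ and $(z-w)^{\mathrm T}(\nabla f(w)+a)=0$. Hence $1/\alpha=\mu(z,w)$ and $a=\mathfrak a(z,w)$.

Let $S=\nabla^2f(w)$ and $z=w+\tau v$ with $\|v\|=1$. As $\tau\to0$,

$$\frac{\partial\mathfrak a}{\partial z}\longrightarrow(I-2vv^{\mathrm T})(\mu I-S),\qquad\mu=v^{\mathrm T}Sv.$$

If $S$ is a multiple of $I$ for every $w$, then $f$ is a multiple of $\|z\|^2$ plus an affine function. In that case every step ends at the minimizer or no step exists, and the theorem holds. Otherwise we can choose $w$ and $v$ so that $\mu$ is not an eigenvalue of $S$.

The set $\{z\ne w\}$ is connected, so the zero set $\mathcal C$ of the analytic function $\det(\partial\mathfrak a/\partial z)$ is null in $\mathbb R^{2N}$. Its image under $(z,w)\mapsto(z,\mathfrak a(z,w))$ is null too. By Fubini's theorem, for almost every $a$, only a null set of points $z$ admits a step with $(z,w)\in\mathcal C$. At all other steps, the equation $\mathfrak a(z,w)=a$ determines $z$ locally as a smooth function of $w$. Countably many such functions suffice, and each maps null sets to null sets. ∎

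Instead of perturbing the function, we can choose the preconditioner generically. The proof is in the appendix.

THEOREM 3.3. *Let $f$ be real analytic on $\mathbb R^N$. For almost every symmetric positive definite $P$, the starting points of runs that converge to strict saddles of Morse–Bott type form a null set.*

## 4. The LR eigenvalue problem.

### 4.1. Line search.

Write

$$\rho(z)=\frac{z^{\mathrm T}\boldsymbol Az}{z^{\mathrm T}\boldsymbol Bz},\qquad \boldsymbol A=\begin{bmatrix}M&0\\0&K\end{bmatrix},\qquad \boldsymbol B=\begin{bmatrix}0&I\\ I&0\end{bmatrix},$$

on the cone $\Omega=\{z^{\mathrm T}\boldsymbol Bz>0\}$. Since $\rho$ is homogeneous, the line search in the preconditioned gradient direction becomes

$$z_{i+1}\in\arg\min\{\rho(z):\ z\in\Omega\cap\operatorname{span}\{z_i,P\nabla\rho(z_i)\}\}.\tag{4.1}$$

THEOREM 4.1. *For all symmetric positive definite $K$, $M$, and $P$, and almost every $z_0\in\Omega$, the iterates (4.1) converge, up to scaling, to an eigenvector for $\lambda_1$.*

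*Proof.* After a congruence we may take $P=I$. If $z$ is not an eigenvector, then $\rho$ is not constant on the search plane, so the projected $2\times2$ pencil has simple eigenvalues. Up to scaling, $\rho$ then has exactly one local minimizer in the part of the plane lying in $\Omega$. Thus (4.1) defines an analytic map $\widehat T$ on the lines in $\Omega$ that are not spanned by eigenvectors. Its domain is connected, since $\Omega$ is connected and the eigenspaces have codimension at least $n\ge2$.

Consider a nonterminating iteration with $\|z_i\|=1$. The sublevel sets of $\rho$ on the unit sphere are compact. Comparison with a short gradient step therefore gives $r_i=\|\nabla\rho(z_i)\|\to0$. Hence $\rho(z_i)$ decreases to an eigenvalue $\lambda$, and $z_i$ approaches its eigenspace.

For unit vectors near this eigenspace, $\rho-\lambda\le C\|\nabla\rho\|^2$. Also $\rho\ge\lambda$ throughout each search set. The calculation (2.5) shows that $\varphi_i''\ge r_i^2(1/(2C)-o(1))$ on $[0,3C]$. For large $i$, the minimizer in (4.1) is consequently a step of Algorithm 2.1 with $\alpha_i\le3C$. As in Lemma 2.1, $r_i$ tends to zero at least geometrically. If we stop normalizing, the tail is a tame run with a limit in $\Omega$.

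If all $\lambda_j$ are equal, we are done. Otherwise let $z_*$ be an eigenvector for some $\lambda_j>\lambda_1$. The Hessian $S$ at $z_*$ is a positive multiple of $\boldsymbol A-\lambda_j\boldsymbol B$ and is indefinite. Choose $\zeta$ such that $v=S\zeta$ is a unit vector and $\mu=v^{\mathrm T}Sv$ is positive and not an eigenvalue of $S$.

As $\tau\to0$, the functions $[\rho(z_*+\tau\,\cdot)-\lambda_j]/\tau^2$ converge locally, with their derivatives, to the quadratic with Hessian $S$. By the implicit function theorem, the derivative of the step map $T(z)=z-\alpha(z)\nabla\rho(z)$ at $z_*+\tau\zeta$ tends to

$$(I-2vv^{\mathrm T}S/\mu)(I-S/\mu).$$

This matrix is nonsingular. The map $T$ is a homogeneous lift of $\widehat T$, so $\widehat T$ is nonsingular somewhere. By analyticity, both maps are nonsingular almost everywhere, and their preimages of null sets are null.

By Theorem 3.1, the starting points of tame $T$-orbits converging to saddles form a null cone. The eigenvectors form a null cone as well. Taking all preimages under $\widehat T$ completes the proof. ∎

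### 4.2. 4D search.

Let $P_K$ and $P_M$ be symmetric positive definite.

ALGORITHM 4.1. *Given $x,y$ with $x^{\mathrm T}y>0$, repeat the following.*

1. *Compute $p=P_K[Kx-\rho(x,y)y]$ and $q=P_M[My-\rho(x,y)x]$.*
2. *Replace $(x,y)$ by a minimizer in (1.4).*

This is the single-vector form of the 4D steepest descent method of [14]. It results from [4, Algorithm 4.1] on omitting the previous iterate. The preconditioner $H^{-1}$ used in [4] corresponds to $P_K=K^{-1}$ and $P_M=M^{-1}$.

Separate changes of variables in $x$ and $y$ make both preconditioners the identity. They turn $K$, $M$, and $x^{\mathrm T}y$ into $\widehat K$, $\widehat M$, and $x^{\mathrm T}\widehat Cy$. After one step the pair is *balanced*, meaning $x^{\mathrm T}\widehat Kx=y^{\mathrm T}\widehat My$. From then on the algorithm acts on pairs of lines and decreases

$$F=\frac{(x^{\mathrm T}\widehat Kx)^{1/2}(y^{\mathrm T}\widehat My)^{1/2}}{|x^{\mathrm T}\widehat Cy|}.$$

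Near an eigenvector for a simple eigenvalue $\lambda$, choose orthonormal coordinates and write $x=(1,\xi)$, $y=(1,\eta)$, and $\zeta=(\xi,\eta)$. Then $F=\lambda+\frac12\zeta^{\mathrm T}S\zeta+O(\|\zeta\|^3)$ with $S$ nonsingular. A step has the form

$$\xi'=\xi-s(I+\xi\xi^{\mathrm T})\nabla_\xi F,\qquad\eta'=\eta-t(I+\eta\eta^{\mathrm T})\nabla_\eta F.\tag{4.2}$$

In the quadratic model, the gradient $g=(g^\xi,g^\eta)$ is replaced by

$$(I-SD)g,\qquad D=\operatorname{diag}(sI,tI),\tag{4.3}$$

where $s$ and $t$ make each block of the new gradient orthogonal to the same block of $g$. Call this model step *proper* if $(g^\xi,0)$ and $(0,g^\eta)$ span a plane on which $S$ is positive definite. One of $s,t$ may be negative even in a proper step. Directions of negative curvature can then be damped.

LEMMA 4.2. *Suppose two proper model steps take a unit vector $v_*$ to $cv_*$, where $0<c<1$. Let $\Psi$ be the map that two model steps induce on the unit sphere near $v_*$. Suppose $D\Psi(v_*)$ has $2n-5$ eigenvalues, counted with multiplicity, of modulus less than 1. Then, for all data sufficiently near $(K,M,P_K,P_M)$, Algorithm 4.1 converges to the eigenvalue near $\lambda$ from a nonempty open set of starting pairs.*

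*Proof.* Let $h$ be the gradient after one model step from $v$. The difference $\Psi(v)-v$ is orthogonal to the three mutually orthogonal nonzero vectors

$$\Psi(v)+v,\qquad(h^\xi,0),\qquad(0,h^\eta).$$

It therefore lies in a continuously varying subspace $\mathcal T(v)$ of dimension $2n-5$. Near $v_*$, it vanishes if and only if its projection onto the fixed space $\mathcal T(v_*)$ vanishes. This remains true for nearby data.

The range of $D\Psi(v_*)-I$ is contained in $\mathcal T(v_*)$, and equals it by the eigenvalue assumption. The sphere has dimension $2n-3$. By the implicit function theorem, for all nearby data the fixed points of $\Psi$ near $v_*$ form a two-dimensional manifold $\mathcal M$. The transverse eigenvalues stay inside the unit disk, and the two-step factor stays in $(0,1)$.

Now put $\zeta=rS^{-1}v$ in (4.2). The function $(F(\xi',\eta')-\lambda)/r^2$ extends smoothly to $r=0$. Properness gives a nondegenerate local minimizer $(s,t)$ that is smooth in $(r,v)$. This is the minimizer in (1.4). Indeed, in suitable bases of the two search planes, $1/F$ has the form $|u^{\mathrm T}Zw|/(\|u\|\|w\|)$ with $Z$ of order 2, and all local maxima of this function are global.

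Two steps thus define a smooth map in $(r,v)$ that fixes $\{0\}\times\mathcal M$ and has all its transverse eigenvalues inside the unit disk. Choose coordinates $(\omega,\nu)$, centered at a fixed point, in which this manifold is $\nu=0$. In a suitable norm, locally,

$$\|\nu'\|\le\gamma\|\nu\|,\qquad\|\omega'-\omega\|\le C\|\nu\|,\qquad\gamma<1.$$

For small $\delta$, the open set $\|\omega\|+C\|\nu\|/(1-\gamma)<\delta$ is invariant, and $r\to0$ on it. This gives an open set of pairs of lines converging to the eigenvector. The first step is continuous at a balanced representative of such a pair, so all nearby starting pairs converge as well. ∎

Examples 5.1 and 5.2 verify the hypotheses of the lemma and establish the following theorem.

THEOREM 4.3. *For every $n\ge4$, there are symmetric positive definite data for which Algorithm 4.1 converges to an eigenvalue larger than $\lambda_1$ from a nonempty open set of starting pairs. The data can be chosen in either of two ways.*

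1. *$K$ and $M$ are diagonal, and $P_K=P_M=I$.*
2. *The limit is $2\lambda_1$, and all eigenvalues of $P_KK$ and $P_MM$ lie in any prescribed neighborhood of 1.*

*In both cases, misconvergence from an open set persists under all sufficiently small symmetric perturbations of $K,M,P_K,P_M$.*

## 5. Examples.

We give the first two examples for $n=4$. For larger $n$, repeat the first coordinate. Each repetition adds two eigenvalues of $D\Psi(v_*)$ inside the unit disk.

*Example 5.1.* Let $P_K=P_M=I$ and

$$K=\operatorname{diag}(18,8,3,17),\qquad M=\operatorname{diag}(2,8,31,17).$$

The positive eigenvalues are $6,8,\sqrt{93},17$, and we take $\lambda=8$. Put $e_\pm=(e_3\pm e_4)/\sqrt2$, where $e_j$ are the coordinate vectors. Use the coordinates $(\xi_1,\eta_1)$, followed by the $e_+$-components of $(\xi,\eta)$ and then the $e_-$-components. Then

$$S=S_1\oplus\begin{bmatrix}S_0&E^{\mathrm T}\\ E&S_0\end{bmatrix},\tag{5.1}$$

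where

$$S_1=\begin{bmatrix}18&-8\\-8&2\end{bmatrix},\qquad S_0=\begin{bmatrix}10&-8\\-8&24\end{bmatrix},\qquad E=\begin{bmatrix}-7&0\\0&7\end{bmatrix}.$$

Since $S_0$ is positive definite, a gradient with two nonzero components in the second or third coordinate plane gives a proper step. The step sends it to the other of these planes by

$$-ES_0^{-1}=\frac7{176}\begin{bmatrix}24&8\\-8&-10\end{bmatrix}.$$

This matrix has the eigenvalues $7/8$ and $-7/22$, and $(4,-1)^{\mathrm T}$ is an eigenvector for $7/8$. Take $v_*$ in that direction in the second plane. Then $c=49/64$, and both steps have $D=\operatorname{diag}(1/8,-1/8)$. Variations within the second plane give the eigenvalue $16/121$ of $D\Psi(v_*)$.

The step sizes are even functions of the component of $g$ in the first plane. Hence $D\Psi(v_*)$ acts on that plane by

$$c^{-1}(I-S_1D)^2=\frac{64}{49}\begin{bmatrix}-5/4&-1\\1&5/4\end{bmatrix}^2=\frac{36}{49}I.$$

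Lemma 4.2 applies, and the algorithm converges to 8 instead of 6.

*Example 5.2.* For small $\epsilon>0$, let

$$\widehat K=I_2\oplus\begin{bmatrix}1&10\epsilon\\10\epsilon&1\end{bmatrix},\quad \widehat M=I_2\oplus\begin{bmatrix}1&2\epsilon\\2\epsilon&1\end{bmatrix},\quad \widehat C=\begin{bmatrix}2&0\\0&1\end{bmatrix}\oplus\begin{bmatrix}1/2&4\epsilon\\5\epsilon&1/2\end{bmatrix}.$$

These arise, through $y=\widehat C\hat y$, from the data

$$K=\widehat K,\qquad M=\widehat C^{-\mathrm T}\widehat M\widehat C^{-1},\qquad P_K=I,\qquad P_M=\widehat C\widehat C^{\mathrm T}.$$

The eigenvalues of $P_KK$ and $P_MM$ lie in $[1-10\epsilon,1+10\epsilon]$. We have $\lambda_1=1/2$, $\lambda_2=1$, and $\lambda_3,\lambda_4=2+O(\epsilon)$.

Take $\lambda=1$. In the coordinates $(\xi_j,\eta_j)$, $j=1,3,4$, the Hessian has the form (5.1) with

$$S_1=\begin{bmatrix}1&-2\\-2&1\end{bmatrix},\qquad S_0=\begin{bmatrix}1&-1/2\\-1/2&1\end{bmatrix},\qquad E=\epsilon\begin{bmatrix}5\\-2\end{bmatrix}\begin{bmatrix}2&-1\end{bmatrix}.$$

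Starting in the second plane, two proper steps give

$$\begin{bmatrix}2\\-1\end{bmatrix}\longmapsto-4\epsilon\begin{bmatrix}5\\-2\end{bmatrix}\longmapsto\frac{304}3\epsilon^2\begin{bmatrix}2\\-1\end{bmatrix},$$

with $D_0=\operatorname{diag}(1,0)$ and $D_1=\operatorname{diag}(16/15,-1/3)$. The two-step map on the second plane has rank one. On the first plane,

$$(I-S_1D_1)(I-S_1D_0)=\frac23\begin{bmatrix}-2&-1\\4&2\end{bmatrix}$$

is nilpotent. So $D\Psi(v_*)$ has three zero eigenvalues, and Lemma 4.2 applies.

*Example 5.3.* Saddle avoidance by exact line search cannot hold for every smooth function. Let $\chi$ be a nondecreasing $C^\infty$ function with $\chi=-1$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. On $\mathbb R^2$, with $P=I$, put

$$f(z)=\tfrac12z_1^2+\tfrac12\chi(\|z\|)z_2^2.$$

If $\|z\|>2$ and $|z_1|>|z_2|$, then $\nabla f(z)=z$, and $f(\tau z)$ is strictly increasing in $|\tau|$. One step sends this entire open set to the nondegenerate saddle at the origin.

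## 6. Concluding remarks.

Exact line search has a single positive step size, which always amplifies directions of negative curvature near a saddle. For tame runs, the dependence of the step on the iterate cannot cancel this effect. The 4D search has two step sizes, one of which may be negative, and its better decrease in each step is compatible with an open basin for a wrong eigenvalue. We have not estimated the size of that basin.

Three cases lie outside our results. The first is that of strict saddles that are not of Morse–Bott type, where runs need not be tame. The second is that of the exceptional perturbations and preconditioners in Theorems 3.2 and 3.3. The third is that of methods that retain the previous iterate, including the locally optimal 4D conjugate gradient algorithms of [4].

## Appendix. Generic preconditioners.

We prove Theorem 3.3. By Lemma 2.1 and Theorem 3.1, it suffices to show that, for almost every $P$,

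1. the points from which one step can end at a strict saddle form a null set, and
2. the points from which one step can end at a noncritical point of a given null set form a null set.

Suppose first that $f$ is a function of one linear form. Then every step ends at a critical point. That point is not a strict saddle, since the second derivative along the search line would be negative there. Both statements follow.

Otherwise, for almost every $z$, we have $g=\nabla f(z)\ne0$ and the range of $S=\nabla^2f(z)$ is not contained in $\operatorname{span}\{g\}$. Indeed, the containment is an analytic condition. If it held identically, the direction of $\nabla f$ would be constant on an open set, and $f$ would be a function of one linear form. Fix such a $z$, and write $d=Pg$ and $w=z-\alpha d$.

For the first statement, consider a strict saddle $w$. If its Hessian has rank at least 2, it lies on one of finitely many manifolds of codimension 2 on which two partial derivatives of $f$ vanish with independent gradients. The directions $d$ that reach these manifolds from $z$ form a null set.

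If its Hessian is $-\kappa uu^{\mathrm T}$, then $w$ lies on a hypersurface $\Sigma_j=\{\partial_jf=0,\ \nabla\partial_jf\ne0\}$, whose normal at $w$ is $u$. Minimality along the search segment forces $u^{\mathrm T}d=0$. So $d$ is a critical value of the map $(w,\tau)\mapsto\tau(z-w)$ on $\Sigma_j\times(0,\infty)$. These directions form a null set by Sard's theorem. Since $P\mapsto Pg$ is a linear surjection, Fubini's theorem gives the first statement. The exceptional sets here and below are contained in null projections of $\sigma$-compact sets defined by the stated conditions, so measurability causes no difficulty.

For the second statement, put $g'=\nabla f(w)\ne0$. The equations

$$z-\alpha P\nabla f(z)=w,\qquad\nabla f(w)^{\mathrm T}(z-w)=0$$

determine $(z,\alpha)$ locally as a smooth function of $w$ whenever

$$\Delta=\det\begin{bmatrix}I-\alpha PS&d\\ g'^{\mathrm T}&0\end{bmatrix}\ne0.$$

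For almost every $d$ with $g^{\mathrm T}d>0$, we have $Sd\notin\operatorname{span}\{g\}$. Fix such a $d$. By analyticity, only countably many $\alpha$ satisfy $g'^{\mathrm T}d=0$. Fix one with $g'\ne0$; then $g'\notin\operatorname{span}\{g\}$.

The symmetric matrices with $Pg=d$ are $P=dd^{\mathrm T}/(g^{\mathrm T}d)+Z$, where $Z=Z^{\mathrm T}$ and $Zg=0$. Column operations remove the first term from $\Delta$, and we obtain

$$\Delta=-\alpha\,g'^{\mathrm T}ZSd+O(\|Z\|^2).$$

Both $g'$ and $Sd$ have nonzero projections onto $g^\perp$, so $\Delta$ is a nonzero polynomial in $Z$. By Fubini's theorem, for almost every $P$, only a null set of points $z$ admits a step with $g'\ne0$ and $\Delta=0$. All other steps to noncritical points are covered by countably many smooth local inverses, each of which maps null sets to null sets. ∎
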